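\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Denise Revisited: An Elementary Proof of Universal Approximation\\ for Deep Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denise is a neural model, due to Herrera, Krach, Kratsios, Ruyssen and Teichmann, which splits a positive semidefinite matrix into a low rank and a sparse part. Its main guarantee says that networks of a fixed width approximate an optimal splitting uniformly on a set of arbitrarily high probability. The existing proof rests on the Kidger--Lyons theorem for deep narrow networks, the measurable maximum theorem and Lusin's theorem. We give a proof of about two pages that uses none of them. Apart from elementary analysis and linear algebra, it needs only the Weierstrass approximation theorem. A commutator identity treats all admissible activation functions at once, and a penalty formula gives both the measurability of an optimal splitting and its continuity on a large compact set. The hypotheses are unchanged, and the width drops by one for matrices of size at least two.
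\end{abstract}

\section{Introduction}

\emph{Robust principal component analysis} separates a matrix $M$ into a low rank part, which carries the principal components, and a sparse part, which collects the outliers. For positive semidefinite $M$, \citet{denise} proposed to learn this separation once and for all with a neural network, called Denise. They proved that an optimal decomposition can be chosen continuously on a compact set of high probability, and that their architecture approximates it there with a width that does not depend on the accuracy.

However, most of the work in their proof is done by cited theorems. To verify the width bound, a reader must go through the classical theorem on shallow networks and then through a separate, longer construction for polynomial activations. To verify the choice of a decomposition, the reader needs the theory of measurable correspondences.

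Our contribution is a short direct argument for each of the two parts. For the approximation theorem, we only ever \emph{add} to the numbers stored in a layer. One spare neuron then suffices to add a product of two stored numbers to a third, and four additions raise the degree of a monomial by one. For the optimal decomposition, we run along a space-filling curve and stop at the first minimizer. The stopping time is an explicit increasing limit of Lipschitz functions, which provides all the regularity that is needed.

\section{Related Work}\label{sec:related}

Throughout, $\|A\|=\sum_{i,j}|A_{i,j}|$ is the entrywise $\ell_1$-norm. Given a positive semidefinite $n\times n$ matrix $M$, the problem behind Denise is
\begin{equation}\label{eq:problem}
\min_{U\in\R^{n\times k}}\|M-UU^\top\|.
\end{equation}
\citet{denise} select a minimizer by proving that a correspondence of sublevel sets is weakly measurable, and then apply the measurable maximum theorem \citep[Theorem 18.19]{ab} and Lusin's theorem. They derive their approximation theorem from that of \citet{kl}, using a transfer result of \citet{kb} and properties of the compact-open topology.

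The work closest to ours is that of \citet{kl}, who show that width $d+m+2$ suffices for continuous maps from compact subsets of $\R^d$ to $\R^m$. Their proof has two cases. For a non-polynomial activation, they invoke the shallow approximation theorem \citep{leshno} and evaluate the shallow network one neuron per layer. For a polynomial activation, they first treat the square function. To stay within the width, they rewrite a polynomial through nested quotients of monomials and approximate $1/x$ by an infinite product (their Lemmas 4.3--4.5 and Propositions 4.6 and 4.11). We keep their use of neurons as registers and their approximation of the identity. We need neither the case distinction, nor the shallow theorem, nor reciprocals.

\citet{gjm} make an analogous case distinction for complex-valued networks. They approximate the identity assuming only differentiability at one point, as we do. \citet{pw} give elementary proofs for analytic and polynomial activations, and \citet{stier} quantifies the conversion of a given shallow network into a narrow one. Finding the smallest possible width is a different problem, for which we refer to \citet{hwang} and \citet{cw}.

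The devices that we combine are classical. The extraction of the square from a non-affine function by smoothing and taking differences comes from the theory of operating functions \citep{dlk}, and the same method underlies \citet{leshno}. The commutator \eqref{eq:commutator} is the one with which \citet{bc} evaluate algebraic formulas in three registers. Its infinitesimal version, the Lie bracket, generates polynomial vector fields in the study of neural differential equations \citep{clt,cd}. Selecting a least preimage on the line is the idea behind the usual proof of the theorem of \citet{fm}; see \citet[Section I.4]{partha}. Our curve is a rescaled version of that of \citet{schoenberg}, and our compact set is built as in the proof of Egorov's theorem. We are not aware of an earlier derivation of the Kidger--Lyons bound from the commutator.

\section{Denise}

Fix $1\le k\le n$. Denise passes the $d:=n(n+1)/2$ lower triangular entries of $M$ to a feedforward network and reads its $m:=nk$ outputs as a matrix $\hat U(M)\in\R^{n\times k}$. It returns the low rank part
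\begin{equation}\label{eq:model}
\hat f(M)=\hat U(M)\hat U(M)^\top
\end{equation}
and the remainder $M-\hat f(M)$. Training aims to minimize a loss
\begin{equation}\label{eq:loss}
\Phi(\hat f)=\E_{M\sim\pp}\big[\|Y(M)-\hat f(M)\|\big].
\end{equation}
In supervised learning, $Y(M)$ is an optimal low rank part of $M$. In unsupervised learning, $Y(M)=M$.

\section{Theoretical Guarantees}\label{sec:results}

Statements 4.1--4.4 below carry the same numbers as their counterparts in \citet{denise}. All proofs are collected in Section~\ref{sec:proofs}.

\subsection{Notation}

We write $P_n$ for the closed cone of symmetric positive semidefinite $n\times n$ matrices, and $P_{k,n}$ for its elements of rank at most $k$. As above, symmetric matrices are identified with $\R^d$, and $\R^{n\times k}$ with $\R^m$. For compact $X\subset P_n$, let
\[
\sqrt C(X,P_{k,n}):=\{UU^\top : U\in C(X,\R^{n\times k})\}.
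\]
A \emph{network} of depth $D$ is a map $A_D\circ\sigma\circ A_{D-1}\circ\dots\circ\sigma\circ A_0$, where the $A_i$ are affine and the activation $\sigma:\R\to\R$ acts on each coordinate. Its \emph{width} is the largest dimension of a hidden layer. A \emph{model} is a map \eqref{eq:model} in which $\hat U$ is a network.\footnote{The models form the class $\mathcal N^\sigma_{\rho,h}$ of \citet{denise}. Their Theorem 4.3 and Corollary 4.4 print the subscript as $g,h$, but their definitions and proofs concern this class.}

\subsection{Solution Operator}

The first result provides the function that Denise is meant to learn.

\begin{theorem}\label{thm:selection}
The following statements hold.
\begin{enumerate}[(i)]
\item For each $M\in P_n$, problem \eqref{eq:problem} has a minimizer. If $U$ is any minimizer, then $UU^\top$ minimizes $\|M-L\|$ over $L\in P_{k,n}$.
\item There is a Borel map $f:P_n\to\R^{n\times k}$ such that $f(M)$ is a minimizer of \eqref{eq:problem} for each $M$. It can be taken to be a pointwise limit of continuous maps.
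\item For each Borel probability measure $\pp$ on $P_n$ and each $0<\varepsilon\le1$, there is a non-empty compact $K_\varepsilon\subset P_n$ such that $\pp(K_\varepsilon)\ge1-\varepsilon$ and $f|_{K_\varepsilon}$ is continuous.
\end{enumerate}
\end{theorem}

We put $f^\star:=ff^\top$. By (iii), its restriction to $K_\varepsilon$ lies in $\sqrt C(K_\varepsilon,P_{k,n})$.

\subsection{Universal Approximation Theorem}

\begin{assumption}\label{ass}
The function $\sigma$ is continuous and not affine, and there is a point $s_0$ at which $\sigma'(s_0)$ exists and is not zero.
\end{assumption}

This is the hypothesis of \citet{denise}, and it is in force from now on. It is slightly weaker than the one stated by \citet{kl}, who ask for continuous differentiability at $s_0$. The main theorem is the following.

\begin{theorem}\label{thm:uat}
Let $X\subset P_n$ be compact, $F\in\sqrt C(X,P_{k,n})$ and $\varepsilon>0$. Then some model $\hat f$ of width at most
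\[
w:=\frac{n(n+1)}2+\max\{nk,2\}+1\ \le\ \frac{n(n+2k+1)+4}{2}
\]
satisfies $\max_{M\in X}\|F(M)-\hat f(M)\|<\varepsilon$.
\end{theorem}

The right-hand side is the original width bound. It equals $w+1$ whenever $n\ge2$.

\begin{corollary}\label{cor:learn}
In the setting of Theorem~\ref{thm:selection}(iii), some model $\hat f$ of width at most $w$ satisfies
\[
\max_{M\in K_\varepsilon}\|f^\star(M)-\hat f(M)\|<\varepsilon.
\]
Moreover, there is a sequence of models of width at most $w$ that converges to $f^\star$ at every point of $P_n$.
\end{corollary}

The second assertion, in which no measure appears, is a by-product of our proof.

\subsection{Convergence in the Supervised and Unsupervised Learning Problems}

\begin{corollary}\label{cor:conv}
Let $\pp$ be a Borel probability measure on a compact set $X\subset P_n$, let $Y:X\to\R^{n\times n}$ be continuous, and let $\Phi_{\min}$ be the infimum of \eqref{eq:loss} over $\sqrt C(X,P_{k,n})$. If $\hat f_D$ minimizes $\Phi$ among the models of depth at most $D$, then $\Phi(\hat f_D)\to\Phi_{\min}$ as $D\to\infty$. The same holds if only models of width at most $w$ are admitted.
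\end{corollary}

If $Y\in\sqrt C(X,P_{k,n})$ is an optimal low rank part, then $\Phi_{\min}=0$, so $\hat f_D\to Y$ in mean. This is Theorem 4.6 of \citet{denise}. The choice $Y(M)=M$ gives their Theorem 4.9.

\section{Proofs}\label{sec:proofs}

The only approximation result that we quote is the Weierstrass theorem: every continuous real function on a compact subset of $\R^d$ is a uniform limit of polynomials \citep[see][Theorem 7.32]{rudin}.

\subsection{Proof of the Existence of a Solution Operator}

We need a space-filling curve, and include Schoenberg's construction for completeness.

\begin{lemma}\label{lem:curve}
There is a continuous surjection $\gamma:[0,\infty)\to\R^m$.
\end{lemma}

\begin{proof}
Let $\omega$ be continuous and $2$-periodic, equal to $-1$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Let $\kappa$ be continuous and equal to $R$ on $[2R,2R+1]$ for each integer $R\ge0$. The functions
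\[
\gamma_i(s):=\kappa(s)\sum_{l\ge0}2^{-l-1}\omega(3^{lm+i-1}s),\qquad i=1,\dots,m,
\]
are continuous. If $s=2R+\sum_{l\ge0}2a_l3^{-l-1}$ with $a_l\in\{0,1\}$, then $3^ls$ lies in $[\frac{2a_l}3,\frac{2a_l+1}3]$ modulo $2$, so $\omega(3^ls)=2a_l-1$. The signs in all $m$ series can thus be prescribed freely, and $\gamma([2R,2R+1])\supset[-R,R]^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
(i) The continuous function $U\mapsto\|M-UU^\top\|$ is at least $\operatorname{tr}(UU^\top-M)=\sum_{i,j}U_{i,j}^2-\operatorname{tr}M$. It therefore attains its minimum, which we call $v(M)$. The second claim holds because $P_{k,n}=\{UU^\top:U\in\R^{n\times k}\}$ by the spectral theorem.

(ii) With $\gamma$ from Lemma~\ref{lem:curve}, consider the excess cost
\[
e(M,s):=\|M-\gamma(s)\gamma(s)^\top\|-v(M)\ge0 .
\]
It is continuous in $s$, and for each $M$ it vanishes at some $s$. It is $2$-Lipschitz in $M$, since $v$ is an infimum of $1$-Lipschitz functions. For $j\ge1$, define
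\begin{equation}\label{eq:penalty}
t(M):=\min\{s\ge0:e(M,s)=0\},\qquad t_j(M):=\inf_{s\ge0}\big(s+j\,e(M,s)\big).
\end{equation}
The function $t_j$ is $2j$-Lipschitz and $0\le t_j\le t_{j+1}$. Taking $s=t(M)$ shows that $t_j\le t$. If $0\le a<t(M)$, then $e(M,\cdot)$ has a minimum $c>0$ on $[0,a]$, so $t_j(M)\ge\min\{jc,a\}$, which equals $a$ for large $j$. Hence $t_j\uparrow t$ pointwise. The map $f:=\gamma\circ t$ selects a minimizer for each $M$. It is the pointwise limit of the continuous maps $\gamma\circ t_j$, and so it is Borel.

(iii) For integers $l,j\ge1$, the set
\[
B_{l,j}:=\{M\in P_n:\ \|M\|\le j\ \text{ and }\ t_i(M)\le t_j(M)+1/l\ \text{ for all } i\}
\]
is closed and bounded, hence compact. Since $t_j\uparrow t<\infty$, these sets increase to $P_n$ as $j\to\infty$. Choose $j(l)$ with $\pp(B_{l,j(l)})>1-2^{-l}\varepsilon$. Then $K_\varepsilon:=\bigcap_{l\ge1}B_{l,j(l)}$ is compact and $\pp(K_\varepsilon)>1-\varepsilon\ge0$. On $K_\varepsilon$ we have $0\le t-t_{j(l)}\le1/l$ for all $l$. Thus $t|_{K_\varepsilon}$ is a uniform limit of continuous functions, and $f|_{K_\varepsilon}$ is continuous.
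\end{proof}

\subsection{Proof of the Universal Approximation Theorem}

In this subsection, limits and closures of functions refer to uniform convergence on compact sets.

\begin{lemma}\label{lem:square}
The function $s\mapsto s^2$ lies in the closed linear span of the functions $s\mapsto\sigma(\alpha s+\beta)$, where $\alpha,\beta\in\R$.
\end{lemma}

\begin{proof}
A continuous function that preserves midpoints is affine. Hence there are $b\in\R$ and $\eta>0$ such that $\Delta:=\sigma(b+2\eta)-2\sigma(b+\eta)+\sigma(b)\ne0$. Take $\Sigma$ with $\Sigma''=\sigma$ and put
\[
\tau(s):=\int_0^\eta\!\!\int_0^\eta\sigma(s+b+\xi+\zeta)\,d\xi\,d\zeta=\Sigma(s+b+2\eta)-2\Sigma(s+b+\eta)+\Sigma(s+b).
\]
Riemann sums for the integral show that $s\mapsto\tau(\delta s)$ lies in the closed span for every $\delta\in\R$. The last expression shows that $\tau\in C^2(\R)$ and $\tau''(0)=\Delta$. By Taylor's formula,
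\[
\frac{\tau(\delta s)-2\tau(0)+\tau(-\delta s)}{\delta^2\Delta}\longrightarrow s^2\qquad\text{as }\delta\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
Let $r\ge2$. Every polynomial map $p:\R^d\to\R^r$ is a limit of networks of width at most $d+r+1$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the closure of the set of networks $\R^{d+r}\to\R^{d+r}$ of width at most $d+r+1$. A composition of two such networks is again one, since adjacent affine maps merge. It follows that $\mathcal G$ is closed under composition. Indeed, let $G_j\to G$ and $H_j\to H$, and let $K$ be compact. Some closed ball $B$ contains all the sets $H_j(K)$, and uniformly on $K$ we have
\[
\|G_j\circ H_j-G\circ H\|\le\sup_B\|G_j-G\|+\|G\circ H_j-G\circ H\|\longrightarrow0 .
\]

Write $z=(x,y)\in\R^d\times\R^r$. For a continuous real function $u(z)$ that does not depend on $y_i$, let $T_i[u]:\R^{d+r}\to\R^{d+r}$ add $u(z)$ to $y_i$ and fix the other coordinates. Let $V_i$ be the set of those $u$ for which $T_i[u]\in\mathcal G$. This set is closed under limits, and also under sums, because $T_i[u]\circ T_i[\tilde u]=T_i[u+\tilde u]$.

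\emph{Step 1: products.} Let $\ell(z)$ be affine and independent of $y_i$, and let $c\in\R$. By the definition of the derivative,
\[
\iota_\delta(s):=\frac{\sigma(s_0+\delta s)-\sigma(s_0)}{\delta\,\sigma'(s_0)}\longrightarrow s\qquad\text{as }\delta\to0.
\]
Apply $\iota_\delta$ to each of the $d+r$ coordinates of $z$, and add $c\,\sigma(\ell(z))$ to the $y_i$-coordinate of the result. This is a network with one hidden layer of $d+r+1$ neurons. Letting $\delta\to0$ gives $c\,\sigma\circ\ell\in V_i$. As $c$ and $\ell$ are arbitrary, Lemma~\ref{lem:square} gives $c\,\ell^2\in V_i$. In particular, $V_i$ contains the constants and the functions
\[
\pm x_\nu y_j=\pm\tfrac14(x_\nu+y_j)^2\mp\tfrac14(x_\nu-y_j)^2,\qquad 1\le\nu\le d,\quad j\ne i .
\]

\emph{Step 2: monomials.} We show by induction on the degree that every monomial in $x$, with any real coefficient, lies in every $V_i$. Step 1 covers degree zero. Write a monomial of positive degree as $x_\nu q(x)$, fix $i$, and choose $j\ne i$, which is possible since $r\ge2$. By induction $\pm q\in V_j$, so the four maps below lie in $\mathcal G$. They change only $(y_i,y_j)$, as follows:
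\begin{equation}\label{eq:commutator}
\begin{aligned}
(y_i,\,y_j)\ &\xrightarrow{\ T_j[q]\ }&&(y_i,\ y_j+q)\\
&\xrightarrow{\ T_i[x_\nu y_j]\ }&&(y_i+x_\nu y_j+x_\nu q,\ y_j+q)\\
&\xrightarrow{\ T_j[-q]\ }&&(y_i+x_\nu y_j+x_\nu q,\ y_j)\\
&\xrightarrow{\ T_i[-x_\nu y_j]\ }&&(y_i+x_\nu q,\ y_j).
\end{aligned}
\end{equation}
Their composition is $T_i[x_\nu q]$. Hence $x_\nu q\in V_i$, which completes the induction.

Summing monomials gives $p_i\in V_i$ for each $i$. Therefore $\mathcal G$ contains $T_1[p_1]\circ\dots\circ T_r[p_r]$, which is the map $(x,y)\mapsto(x,y+p(x))$. Composing with the linear maps $x\mapsto(x,0)$ and $(x,y)\mapsto y$ yields $p$ and does not change the width.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uat}]
Write $F=UU^\top$ with $U\in C(X,\R^m)$. By the Weierstrass theorem, $U$ is a uniform limit on $X$ of polynomial maps. Apply Lemma~\ref{lem:poly} to them with $r=\max\{m,2\}$; if $m=1$, append a zero output and discard it afterwards. We obtain networks $\hat U_j$ of width at most $d+r+1=w$ with $\hat U_j\to U$ uniformly on $X$. Since $U$ is bounded,
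\[
\|\hat U_j\hat U_j^\top-UU^\top\|\le\big(\|\hat U_j\|+\|U\|\big)\,\|\hat U_j-U\|\longrightarrow0
\]
uniformly on $X$.
\end{proof}

\subsection{Proof of Low Rank Recovery and of Convergence}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
The first assertion is Theorem~\ref{thm:uat} with $X=K_\varepsilon$ and $F=f^\star|_{K_\varepsilon}$. For the second, take continuous maps $f_j$ that converge pointwise to $f$. By Theorem~\ref{thm:uat}, some model $\hat f_j$ of width at most $w$ is within $1/j$ of $f_jf_j^\top$ on $\{M\in P_n:\|M\|\le j\}$. Then $\hat f_j(M)\to f^\star(M)$ for each $M\in P_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Every model restricts to an element of $\sqrt C(X,P_{k,n})$, so $\Phi(\hat f_D)\ge\Phi_{\min}$. Given $F\in\sqrt C(X,P_{k,n})$ and $\varepsilon>0$, take $\hat f$ from Theorem~\ref{thm:uat}. Once $D$ is at least the depth of $\hat f$, we have $\Phi(\hat f_D)\le\Phi(\hat f)\le\Phi(F)+\varepsilon$. Hence $\limsup_D\Phi(\hat f_D)\le\Phi_{\min}$.
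\end{proof}

\section{Discussion}

The approximation guarantee for Denise comes down to the two formulas \eqref{eq:penalty} and \eqref{eq:commutator}. The first takes the place of the measurable maximum theorem and of Lusin's theorem. The second works whatever value $y_j$ holds, and restores that value. The outputs can therefore serve as working space for one another, and no register has to be reserved for partial products.

Lemma~\ref{lem:poly} does not involve matrices, and its proof is valid for every $d\ge1$. With the Weierstrass theorem it proves the theorem of \citet{kl} itself, under Assumption~\ref{ass} and with width $d+\max\{m,2\}+1$ in place of $d+m+2$. We do not claim that this width is minimal, and the construction is not economical in depth. We have also not revisited the Monte Carlo results of \citet[Theorems 4.7 and 4.10]{denise}, which add a uniform law of large numbers to the convergence in Corollary~\ref{cor:conv}.

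\begin{thebibliography}{99}

\bibitem[Aliprantis and Border(2006)]{ab}
C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}. Springer, third edition, 2006.

\bibitem[Ben-Or and Cleve(1992)]{bc}
M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM Journal on Computing}, 21(1):54--58, 1992.

\bibitem[Cai and Duan(2025)]{cd}
Y.~Cai and Y.~Duan. Achieving universal approximation and universal interpolation via nonlinearity of control families. arXiv:2510.03676, 2025.

\bibitem[Chu and Weinkove(2026)]{cw}
B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

\bibitem[Cuchiero et~al.(2020)]{clt}
C.~Cuchiero, M.~Larsson, and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM Journal on Mathematics of Data Science}, 2(3):901--919, 2020.

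\bibitem[de~Leeuw and Katznelson(1963)]{dlk}
K.~de~Leeuw and Y.~Katznelson. Functions that operate on non-self-adjoint algebras. \emph{Journal d'Analyse Math\'ematique}, 11:207--219, 1963.

\bibitem[Federer and Morse(1943)]{fm}
H.~Federer and A.~P. Morse. Some properties of measurable functions. \emph{Bulletin of the American Mathematical Society}, 49:270--277, 1943.

\bibitem[Geuchen et~al.(2023)]{gjm}
P.~Geuchen, T.~Jahn, and H.~Matt. Universal approximation with complex-valued deep narrow neural networks. arXiv:2305.16910, 2023.

\bibitem[Herrera et~al.(2023)]{denise}
C.~Herrera, F.~Krach, A.~Kratsios, P.~Ruyssen, and J.~Teichmann. Denise: Deep robust principal component analysis for positive semidefinite matrices. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2004.13612.

\bibitem[Hwang(2023)]{hwang}
G.~Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.

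\bibitem[Kidger and Lyons(2020)]{kl}
P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. In \emph{Conference on Learning Theory}, 2020. arXiv:1905.08539.

\bibitem[Kratsios and Bilokopytov(2020)]{kb}
A.~Kratsios and I.~Bilokopytov. Non-Euclidean universal approximation. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6(6):861--867, 1993.

\bibitem[Park and Wojtowytsch(2022)]{pw}
J.~Park and S.~Wojtowytsch. Qualitative neural network approximation over $\mathbb R$ and $\mathbb C$: Elementary proofs for analytic and polynomial activation. arXiv:2203.13410, 2022.

\bibitem[Parthasarathy(1967)]{partha}
K.~R. Parthasarathy. \emph{Probability Measures on Metric Spaces}. Academic Press, 1967.

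\bibitem[Rudin(1976)]{rudin}
W.~Rudin. \emph{Principles of Mathematical Analysis}. McGraw-Hill, third edition, 1976.

\bibitem[Schoenberg(1938)]{schoenberg}
I.~J. Schoenberg. On the Peano curve of Lebesgue. \emph{Bulletin of the American Mathematical Society}, 44:519, 1938.

\bibitem[Stier(2026)]{stier}
J.~Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

\end{thebibliography}

\end{document}
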